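# Undecidability of Approximate Policy Improvement in Partially Observable Markov Decision Problems with Two Criteria

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A discounted control problem for a partially observed finite Markov chain can be solved to any accuracy when it has one criterion. Smallwood and Sondik [16], Sondik [17] and Sawaki and Ichikawa [14] take the belief, that is, the conditional distribution of the state, as a new state. The minimal cost is then approximated at all beliefs by finitely many vectors. Madani, Hanks and Condon [11] showed that exact comparison of this cost with a threshold is undecidable, but under discounting that difficulty disappears once an error is tolerated.

For vector-valued criteria, Furukawa [4] developed policy improvement on countable state spaces and Ichikawa [9] took it to partial observation. There a stationary policy is optimal if no other is at least as good in every criterion at every belief and better somewhere. Ichikawa ended by asking for a counterpart of the algorithm in [14]. Later work treats a fixed initial state or belief [2], [13], or imposes constraints at all times on policies which remember the past [8], [18]. For finite observed chains it is known that the requirements of different states may be incompatible when the policy has no memory [3], [18, Example 2], and that reaching a given cost vector by a nonrandomized stationary policy is NP-complete [2].

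In this paper we prove that under partial observation no algorithm can recognize optimal policies or carry policy improvement to completion, even approximately. This holds for every rational discount factor, with two criteria, with a hidden state that takes two values and never changes, and whether or not randomization is allowed (Theorem 2.1). It follows that Markov perfect equilibrium payoffs of two-player games with such a state cannot be approximated. For nonrandomized policies and a common bound on the costs, undecidability persists on open sets of models with positive probabilities (Theorem 2.2). On a set of models of positive measure, such a bound can be met only by nonmeasurable policies (Theorem 2.3). The common source of these results is that Bayes' rule multiplies the odds by likelihood ratios. These multiplications commute, so an interval of beliefs contains lattices, and two cost inequalities can force a policy to draw a tiling on them.

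**2. The model.** We follow the notation of [9]. A model has states $1,\dots,N$, a finite signal set $S$ and a finite control set $U$. Each control $u$ has a transition matrix $P^u$, probabilities $r^u_{is}$ of the signal $s$ when the new state is $i$, and a cost matrix $Q^u\in R^{N\times p}$. The model is rational if all these entries are rational. A rational discount factor $0<\beta<1$ is fixed throughout.

Let $X$ be the set of probability row vectors, $R^u_s=\mathrm{diag}\{r^u_{is}\}$, and $e$ the column of ones. The probability of the signal $s$ and the belief which follows it are

$$\{s|x,u\}=xP^uR^u_se,\qquad T(x|s,u)=\frac{xP^uR^u_s}{\{s|x,u\}}. \tag{2.1}$$

Let $\Delta$ be the set of stationary policies, i.e., of all mappings $X\to U$. Let $\Delta_r\supset\Delta$ be the set of randomized stationary policies $\delta(u|x)$. The expected discounted cost $C_\delta$ is the unique bounded fixed point of the monotone contraction

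$$(L_\delta f)(x)=\sum_u\delta(u|x)\Big[xQ^u+\beta\sum_s\{s|x,u\}f(T(x|s,u))\Big]. \tag{2.2}$$

The sums are finite, so no measurability is needed. In proofs we use the gain $G=-C_\delta$. It is the fixed point of the operator $L'_\delta$ obtained by replacing $Q^u$ with $W^u=-Q^u$.

From now on $N=p=2$, so $X$ is an interval with ends $e_1,e_2$ and midpoint $x^\circ=(\frac12,\frac12)$. A policy in $\Delta$ is *simple* if it is constant on each member of a finite partition of $X$ into intervals. Inequalities between vectors, or between a vector and a number, are componentwise. A superscript $k$ denotes the $k$-th criterion, and $k'=3-k$.

**Definition 2.1** [9]. A policy $\delta_0$ is optimal in a class of policies if, for $\delta$ in that class, $C_\delta\le C_{\delta_0}$ on $X$ implies $C_\delta=C_{\delta_0}$.

A *tile set* $\tau$ is a finite set of unit squares with coloured edges. It *tiles* if translated copies can be placed on $Z^2$ so that adjacent edges match. By compactness it suffices to tile a quadrant. It is *periodic* if some tiling has periods $(n,0)$ and $(0,n)$ with $n\ge1$. We use the following strengthening of Berger's theorem [1].

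**Theorem** (Gurevich and Koryakov [7]). No algorithm halts on every tile set, accepts all periodic ones and rejects all those which do not tile.

All algorithms below are likewise required to halt on every input.

**Definition 2.2.** Let $D_d=\{-4,\dots,4\}^d$, and call the elements of $\Sigma_d=\tau\times D_d\times D_d$ labels. A triple of labels $(t,\xi,\eta)$, $(t',\xi',\eta')$, $(t'',\xi'',\eta'')$ is *compatible* if $t'$ fits to the east of $t$, $t''$ fits to the north of $t$, and $\xi+\eta'=\eta+\xi''$. A *sheet* is a mapping $\sigma$ from a subset of $Z^d$ to $\Sigma_d$ such that, whenever $\sigma(z)=(t,\xi,\eta)$, the triple $\sigma(z),\sigma(z+\xi),\sigma(z+\eta)$ is defined and compatible.

**Definition 2.3.** A *demand system* is a pair $\mathcal V_1,\mathcal V_2$ of finite families of nonempty finite subsets of $Z^6$. A *solution* is a pair of disjoint sets $Z_1,Z_2\subset Z^6$, not both empty, such that every $z\in Z_k$ satisfies $z+V\subset Z_{k'}$ for some $V\in\mathcal V_k$.

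For $z\in Z^d$ put $\lambda(z)=2^{z_1}3^{z_2}5^{z_3}\cdots$, using the first $d$ primes. The next two lemmas pass from tilings to demand systems.

**Lemma 2.1.** (a) If there is a nonempty sheet, then $\tau$ tiles.

(b) If $\tau$ is periodic, there is a sheet in $Z^4$ whose domain is a nonempty finite box. There is also a finite sheet in $Z^5$ whose domain contains $0$ and on which $1\le\lambda<2$.

Proof. (a) The mappings $\phi_1(z)=z+\xi$ and $\phi_2(z)=z+\eta$, where $\sigma(z)=(t,\xi,\eta)$, send the domain into itself and commute. Fix $z$ in the domain and place the tile of $\phi_1^i\phi_2^j(z)$ at $(i,j)$. This tiles a quadrant.

(b) Take a tiling $t(i,j)$ of the torus $(Z/2nZ)^2$. Any injection $\Phi$ of the torus into $Z^d$ with increments in $D_d$ gives a sheet

$$\sigma(\Phi(i,j))=\big(t(i,j),\ \Phi(i+1,j)-\Phi(i,j),\ \Phi(i,j+1)-\Phi(i,j)\big).$$

Let $\varphi(i)=(i,0)$ for $0\le i<n$ and $\varphi(i)=(2n-1-i,1)$ for $n\le i<2n$. Then $\Phi(i,j)=(\varphi(i),\varphi(j))$ is a bijection onto a box in $Z^4$, and its increments are unit vectors.

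For the second sheet, put in front of $\Phi(i,j)$ the unique integer which makes $1\le\lambda<2$. A unit step in the other coordinates changes $\lambda$ by a factor of at most $11<2^4$. Hence the new coordinate changes by at most $4$. ∎

The next proof uses rigid shapes to record labels, a familiar device in tiling problems (see, e.g., [6]).

**Lemma 2.2.** From $\tau$ one can compute a demand system and an integer $\Lambda$ with the following properties.

(a) If the system has a solution, then $\tau$ tiles.

(b) If $\tau$ is periodic, there is a finite solution with $0\in Z_1$ and $1/\Lambda<\lambda<\Lambda$ on $Z_1\cup Z_2$.

Proof. Number the labels in $\Sigma_5$ by $1,\dots,q$ and put

$$B_i=\{0,\pm3,\pm5\}\cup\{10i,10i+2\}\cup\bigcup_{j\ne i}\{10j+1,10j+3\}.$$

Call a set of integers sparse if it has no two consecutive elements. Each $B_i$ is sparse, and

$$n\in B_j\ \text{ and }\ B_i\cup(B_j-n)\text{ sparse}\ \Longrightarrow\ n=0,\ j=i. \tag{2.3}$$

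Indeed, every nonzero element of $B_j$ is at distance $2$ from another element. So if $n\neq0$, then $B_j-n$ contains $2$ or $-2$, while $\pm3\in B_i$. If $n=0$ and $j\ne i$, the union contains $10i$ and $10i+1$.

Let $w$ be the last unit vector of $Z^6=Z^5\times Z$. For a compatible triple $(j,j',j'')$ whose first label is $(t,\xi,\eta)$, put

$$F=(\{0\}\times B_j)\cup(\{\xi\}\times B_{j'})\cup(\{\eta\}\times B_{j''}).$$

Let $\mathcal V_1=\{\{w\}\}$. Let $\mathcal V_2$ consist of the sets $F-(n+1)w$, for all compatible triples and all $n\in B_j$.

(a) In any solution $Z_1$ is nonempty, and $z\in Z_1$ implies $z+w\in Z_2$. Thus $Z_1$ is sparse on each line parallel to $w$. Moreover, each $z\in Z_1$ satisfies

$$z-nw+F\subset Z_1 \tag{2.4}$$

for some compatible triple and some $n\in B_j$. After translating the solution we may assume that $\{0\}\times B_i\subset Z_1$ for some $i$.

Define $\sigma(y)=i$ when $\{y\}\times B_i\subset Z_1$. This is unambiguous by (2.3). If $\sigma(y)=i$, apply (2.4) to $z=(y,0)$. By (2.3) we have $n=0$ and $j=i$, so $\sigma(y+\xi)=j'$ and $\sigma(y+\eta)=j''$. Thus $\sigma$ is a nonempty sheet, and $\tau$ tiles.

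(b) Take the second sheet of Lemma 2.1(b). Put $Z_1=\bigcup_y\{y\}\times B_{\sigma(y)}$ and $Z_2=Z_1+w$. These sets are disjoint by sparseness. The point $(y,n+1)\in Z_2$ is served by $F-(n+1)w$, where $F$ comes from the triple at $y$. We may take $\Lambda=13^{10q+5}$. ∎

**Policy improvement.** We now realize demand systems by control problems. In the first alternative below, small losses can buy only small gains. In the second, a fixed gain is available with no loss at all.

**Theorem 2.1.** From $\tau$ one can compute a rational number $\kappa>0$, a rational model with $N=p=2$ and $P^u=I$ for all $u$, and a constant policy $\delta_0$ with $C_{\delta_0}=0$, such that the following hold.

(a) If $\tau$ does not tile, then for all $\delta\in\Delta_r$ and $\ell\ge0$,
$$C_\delta\le\ell\ \text{ on }X\ \Longrightarrow\ C_\delta\ge-\kappa\ell\ \text{ on }X.$$
In particular $\delta_0$ is optimal in $\Delta_r$.

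(b) If $\tau$ is periodic, there is a simple policy $\delta$ with rational end points such that $C_\delta\le0$ on $X$, $C^1_\delta(x^\circ)\le-\beta/4$ and $C^2_\delta(x^\circ)<0$.

Proof. Take the demand system of Lemma 2.2. Enlarge $\Lambda$ so that $1/\Lambda<\lambda<\Lambda$ also on every $V\in\mathcal V_1\cup\mathcal V_2$, and let $m$ be the largest $|V|$. Put

$$h=\frac{\beta^3(1-\beta)}{100m\Lambda},\qquad c=\beta^2-4h\Lambda,\qquad b=\frac{\beta^2(1-\beta)}8,\qquad \lambda_1=\lambda,\quad\lambda_2=1/\lambda .$$

The controls are $0$, $u_k$ and $u_{k,V}$, for $k=1,2$ and $V\in\mathcal V_k$. The table gives the one-period gains $xW^u$ and the probability of each *ordinary* signal.

| control | gain $k$ | gain $k'$ | ordinary signals | probability in state $k$ | probability in state $k'$ |
|---|---|---|---|---|---|
| $0$ | $0$ | $0$ | none | | |
| $u_k$ | $-hx_{k'}$ | $0$ | one | $1$ | $h^3$ |
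| $u_{k,V}$ | $x_k-h^{-2}x_{k'}$ | $-cx_{k'}-h^4x_k$ | one for each $v\in V$ | $h^3\lambda_k(v)/\lvert V\rvert$ | $1/\lvert V\rvert$ |

With the remaining probability the signal announces the state. Let $\delta_0\equiv0$.

The idea is that criterion $k$ gains only through some $u_{k,V}$, which leaves a debt in criterion $k'$. To repay it, the policy must favour $u_{k'}$ after every ordinary signal. It cannot favour both $u_1$ and $u_2$ at the same belief.

We use unnormalized beliefs $x\ge0$, with $|x|=x_1+x_2$. Gains are extended homogeneously of degree one and policies of degree zero. The successors of $x$ under $u$ are the vectors $xR^u_s$ with $s$ ordinary. The table shows that

$$u_k\text{ followed by }u_{k,V}\text{ with signal }v\text{ multiplies }x_1/x_2\text{ by }\lambda(v). \tag{2.5}$$

We first prove (b). Take the solution in Lemma 2.2(b), and for each $z\in Z_k$ choose $V(z)\in\mathcal V_k$ with $z+V(z)\subset Z_{k'}$. Since $\lambda$ is injective, there is an interval $I_0$ around $1$, with rational ends, such that the intervals $\lambda(z)I_0$, $z\in Z_1\cup Z_2$, are disjoint and lie in $(1/\Lambda,\Lambda)$.

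If $y_1/y_2\in\lambda(z)I_0$ with $z\in Z_k$, let $\delta(y)=u_k$, and at the successor $x$ of $y$ let $\delta(x)=u_{k,V(z)}$. Let $\delta=0$ elsewhere. These prescriptions do not overlap because $h^3\Lambda^2<1$. At such $y$ and $x$ put

$$f^k(y)=(\beta-2h\Lambda)y_k,\qquad f^k(x)=(1-h\Lambda)x_k,$$

and let all other values of $f$ be zero. We have $y_{k'}<\Lambda y_k$ and $h^3/\Lambda<x_{k'}/x_k<h^3\Lambda$. With (2.5) this gives

$$\begin{aligned}
(L'_\delta f)^k(y)&=-hy_{k'}+\beta(1-h\Lambda)y_k\ge f^k(y),\\
(L'_\delta f)^k(x)&\ge x_k-h^{-2}x_{k'}\ge f^k(x),\\
(L'_\delta f)^{k'}(x)&=-cx_{k'}-h^4x_k+\beta(\beta-2h\Lambda)x_{k'}\ge h\Lambda x_{k'}>0 .
\end{aligned}$$

All other values of $L'_\delta f$ are nonnegative. By monotonicity $G\ge L'_\delta f\ge f\ge0$. Since $0\in Z_1$, we get $G^1(x^\circ)\ge(\beta-2h\Lambda)/2\ge\beta/4$. The third inequality, at the successor of $x^\circ$, gives $G^2(x^\circ)>0$.

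We now prove (a). Fix $\delta\in\Delta_r$, and let $g$ be the expected discounted gain up to and including the period of the first announcement. Then

$$g(x)=\sum_u\delta(u|x)H_u(x),\qquad H_u(x)=xW^u+\beta\sum_{s\text{ ordinary}}g(xR^u_s). \tag{2.6}$$

This recursion preserves the bound $g^k(x)\le(1+h)x_k$. For $u_{k,V}$ this follows from $h^3\Lambda(1+h)\le h$, and every other control has nonpositive one-period gain $k$. Iteration from zero proves the bound. Substituting it in (2.6), we obtain $H_0=0$ and

$$\begin{aligned}
H^k_{u_{k,V}}(x)&\le(1+h)x_k-h^{-2}x_{k'}, &\qquad H^k_{u_k}(x)&\le(\beta+h)x_k-hx_{k'},\\
H^k_{u_{k',V}}(x)&\le(\beta+h-c)x_k-h^4x_{k'}, & H^k_{u_{k'}}(x)&\le hx_k .
\end{aligned} \tag{2.7}$$

Let $X_k=\{x\ge0:\ x_{k'}<2h^2x_k\}$. From (2.7), used for both criteria,

$$H^k_{u_{k,V}}(x)\le0\qquad(x\notin X_k), \tag{2.8}$$

$$H^{k'}_{u_{k'}}(x)\le-hx_k/2,\qquad H^{k'}_{u_{k',V}}(x)\le-hx_k/2\qquad(x\in X_k). \tag{2.9}$$

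Call a triple $(x,k,V)$ *viable* if $x\in X_k$ and $H^{k'}_{u_{k,V}}(x)\ge-4hx_{k'}$. Call $y$ *$k$-high* if $y_1,y_2>0$, $y\notin X_k$ and $g^k(y)\ge(\beta-b)y_k$. Let $\ell'\ge0$ be such that $g\ge-\ell'$ on $X$.

*Step 1. If there is no viable triple, then $g\le h^{-5}\ell'$ on $X$.*

Let $x\in X_k$ and $u=u_{k,V}$. We have $H^{k'}_u(x)<-4hx_{k'}$, and $H^{k'}_u(x)\le x_{k'}-h^4x_k$ by (2.7). Adding $4h$ times the second inequality to the first gives $H^{k'}_u(x)\le-2h^5x_k$.

Put $\psi(H)=H^{k'}+h^5H^k$. Every control has $H^k_u(x)\le2x_k$. Together with (2.9), this shows that $\psi(H_u(x))\le0$ for all $u\ne u_k$. For $u=u_k$ we have $\psi(xW^u)\le0$, and the successor stays in $X_k$. Hence the supremum $\bar\psi$ of $\psi(g)$ on $X\cap X_k$ satisfies $\bar\psi\le\beta\max(\bar\psi,0)$, so $\bar\psi\le0$. Thus $g^k\le h^{-5}\ell'$ on $X\cap X_k$.

On $X\setminus X_k$, (2.8) and the signs of the other one-period gains give $g^k\le\beta\max(\sup_Xg^k,0)$. The claim follows.

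*Step 2. If $(x,k,V)$ is viable, all successors $y^v$ of $x$ under $u_{k,V}$ are $k'$-high.*

We have $x_k>0$, and (2.7) excludes $x_{k'}=0$. Also $y^v_k/y^v_{k'}>h/(2\Lambda)\ge2h^2$, so $y^v\notin X_{k'}$. By (2.7) and (2.8), the numbers $f_v=g^{k'}(y^v)/y^v_{k'}$ are at most $\beta+h$. Since $y^v_{k'}=x_{k'}/|V|$, viability shows that their mean is at least $(c-4h)/\beta\ge\beta-8h\Lambda/\beta$. Therefore

$$\sum_{v\in V}(\beta+h-f_v)\le9mh\Lambda/\beta\le b .$$

Every term is nonnegative, so every $f_v\ge\beta-b$.

*Step 3. Suppose $\ell'\le h^6$ and $y$ is $k$-high. Then $\delta(u_k|y)>1/2$, and the successor $x$ of $y$ under $u_k$ belongs to a viable triple $(x,k,V)$.*

By (2.7) and (2.8), $H^k_{u_k}(y)\le(\beta+h)y_k$, while $H^k_u(y)\le(\beta+h-c)y_k$ for $u\ne u_k$. Since $c/2>h+b$, we must have $\delta(u_k|y)>1/2$ and $H^k_{u_k}(y)\ge(\beta-b)y_k$. As $x_k=y_k$, the last inequality gives

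$$g^k(x)\ge\Big(1-\frac{1-\beta}8\Big)x_k .$$

At $x$, the controls $u_{k,V}$ have $H^k_u\le(1+h)x_k$, and all others have $H^k_u\le(\beta+h)x_k$. Since $h<3(1-\beta)/8$, the controls $u_{k,V}$ have total probability greater than $1/2$ at $x$. Also $x\in X_k$, for otherwise (2.8) would give $g^k(x)\le(\beta+h)x_k$.

Since $y\notin X_k$, we have $x_{k'}=h^3y_{k'}\ge2h^5x_k\ge h^5|x|$. Hence

$$g^{k'}(x)\ge-h^6|x|\ge-hx_{k'}.$$

By (2.7) and (2.9), the controls other than the $u_{k,V}$ have $H^{k'}_u(x)\le hx_{k'}$. If no $(x,k,V)$ were viable, we would get $g^{k'}(x)<(-2h+h/2)x_{k'}$, a contradiction.

*Step 4. If $\ell'\le h^6$ and a viable triple exists, then $\tau$ tiles.*

By Step 2 some belief $(\rho,1)$ is $1$-high or $2$-high. Put

$$Z_k=\{z\in Z^6:\ (\rho\lambda(z),1)\text{ is }k\text{-high}\}.$$

These sets are not both empty. They are disjoint because $u_1$ and $u_2$ cannot both have probability greater than $1/2$. By Step 3, Step 2 and (2.5), they solve the demand system. Now apply Lemma 2.2(a).

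*Step 5. Conclusion.* Suppose that $\tau$ does not tile and $G\ge-\ell$ on $X$. The belief $e_k$ never changes, and every one-period gain $\omega=e_kW^u$ satisfies $\omega^{k'}\le0$ and $\omega^{k'}+h^4\omega^k\le0$. The same inequalities hold for $G(e_k)$, so $-\ell\le G(e_k)\le h^{-4}\ell$.

For $x\in X$, the difference $G(x)-g(x)$ is a combination of $G(e_1)$ and $G(e_2)$ with nonnegative coefficients of sum at most one. We may therefore take $\ell'=2h^{-4}\ell$. If $\ell'\le h^6$, Steps 4 and 1 give $g\le h^{-5}\ell'$. Otherwise $g\le2\le2h^{-6}\ell'$. In both cases $G\le5h^{-10}\ell$, and (a) holds with $\kappa=5h^{-10}$. ∎

Remark: Only reachable beliefs matter in (a). Suppose $C_\delta\le\ell$ merely at the beliefs which $\delta$ reaches from $x^\circ$, including $x^\circ$. Replace $\delta$ by $0$ at all other beliefs. The costs at reachable beliefs do not change, and now $C_\delta\le\ell$ on $X$. Hence $C_\delta(x^\circ)\ge-\kappa\ell$.

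**Corollary 2.1.** For rational models with $N=p=2$ and $P^u=I$, and constant policies $\delta_0$, no algorithm performs any one of the following tasks.

(i) Decide whether $\delta_0$ is optimal in a fixed class lying between the simple policies and $\Delta_r$.

(ii) Given also a rational $\ell>0$, accept if some simple $\delta$ with $C_\delta\le C_{\delta_0}$ lowers a cost at $x^\circ$ by at least $\beta/4$, and reject if no $\delta\in\Delta_r$ with $C_\delta\le C_{\delta_0}+\ell$ lowers a cost anywhere by more than $\beta/8$.

(iii) Among simple policies with rational end points, find a $\delta$ with $C_\delta\le C_{\delta_0}$ such that no $\delta'$ with $C_{\delta'}\le C_\delta$ lowers a cost at $x^\circ$ by a further $\beta/4$.

Proof. An algorithm for (i), or for (ii) with $\ell=\beta/(8\kappa)$, would separate the two cases of Theorem 2.1, contrary to [7]. An algorithm for (iii) would return a policy with $C_\delta=0$ in case (a) and $C_\delta\ne0$ in case (b). By (2.2), $C_\delta=0$ iff $xQ^{\delta(x)}=0$ for all $x$, and this can be checked interval by interval. ∎

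The policy required in (iii) always exists, since the costs are bounded. Thus repeated improvement by $\beta/4$ at $x^\circ$ must end, but no algorithm can find a policy at which it ends.

A model also defines a hidden stochastic game in the sense of [12]. Two players, who observe all signals and past moves, each name a control. If they agree, that control is applied, and otherwise $0$ is applied. Player $k$ receives gain $k$. A Markov perfect equilibrium is a pair of possibly mixed strategies which depend only on the current belief and form a Nash equilibrium from every belief.

**Corollary 2.2.** In two-player discounted games with a constant hidden binary state and public signals, no algorithm approximates within $\beta/10$ the supremum of player 1's Markov perfect equilibrium payoffs at $x^\circ$.

Proof. Use the model of Theorem 2.1. Always naming $0$ is an equilibrium, and it guarantees a player zero against any opponent. So every Markov perfect equilibrium induces a policy in $\Delta_r$ with $G\ge0$. In case (a) the supremum is therefore zero.

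In case (b) let both players name $\delta(x)$. A deviation which changes the control produces an announcement, after which the other player names $0$ forever. It thus replaces a nonnegative continuation gain by zero. The pair is an equilibrium, and the supremum is at least $\beta/4$. Now apply [7]. ∎

**Open sets of models.** The models above have zero entries and exact relations between the signal probabilities of different controls. We next show that neither is needed when a policy in $\Delta$ must keep both costs below a given level. For fixed $S$ and $U$, we give the space of models its usual topology and Lebesgue measure. All transition probabilities, signal probabilities and costs may vary.

Let $A=\{0,\dots,m-1\}$ with $m\ge2$, let $\Gamma\subset A^{d+1}$ and let $\alpha\in R^d$. A *colouring* for $(\Gamma,\alpha)$ is a mapping $\chi:R/Z\to A$ such that

$$(\chi(\theta),\chi(\theta+\alpha_1),\dots,\chi(\theta+\alpha_d))\in\Gamma\quad\text{for all }\theta .$$

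We call $\alpha$ *free* if $1,\alpha_1,\dots,\alpha_d$ are linearly independent over the rationals.

**Lemma 2.3.** From $A$ and $\Gamma$ one can compute a rational $\varepsilon>0$ and a rational model with $d+3$ signals and $1+|A|+|\Gamma|$ controls. This model has an open neighbourhood $\mathcal O$, consisting of models with positive probabilities, and there is a mapping $\alpha:\mathcal O\to R^d$ such that:

(a) $\alpha$ is free at the computed model and almost everywhere in $\mathcal O$.

(b) If, in a model of $\mathcal O$, some $\delta\in\Delta$ has $C_\delta\le2\varepsilon$ on $X$, then there is a colouring for $(\Gamma,\alpha)$. It is Lebesgue measurable if $\delta$ is.

(c) If there is a colouring, then some $\delta\in\Delta$ has $C_\delta\le\varepsilon$ on $X$. It is simple if the colouring is a step function.

Proof. We first express $\Gamma$ by one linear equation. Let $S=\{0,\dots,d+2\}$. Put $\omega_s=m^{s+1}$ for $s\le d+1$, $\omega_{d+2}=1$, $\Omega=\sum_s\omega_s$ and $n_0=3m^{d+3}$. For $a=(a_0,\dots,a_d)\in\Gamma$ set $a_{d+1}=a_0$ and

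$$n(a)=n_0-\sum_{s\le d+1}\omega_sa_s\in(2m^{d+3},n_0].$$

Let $\mathcal N=A\cup\{n(a):a\in\Gamma\}$. For $\nu_0,\dots,\nu_{d+2}\in\mathcal N$ we have

$$\sum_s\omega_s\nu_s=n_0\iff a=(\nu_0,\dots,\nu_d)\in\Gamma,\quad\nu_{d+1}=\nu_0,\quad\nu_{d+2}=n(a). \tag{2.10}$$

Indeed, if some $\nu_s$ with $s\le d+1$ is outside $A$, the sum exceeds $n_0$. If all of these are in $A$, the equation forces $\nu_{d+2}\notin A$, and uniqueness of expansions in base $m$ gives the right side. The converse is immediate.

Put $\pi_s=\omega_s/\Omega$ and $v(\nu)=\nu/n_0-1/\Omega\in[-1,1]$. The mean $\bar v=\sum_s\pi_sv(\nu_s)$ is zero if the equation in (2.10) holds. Otherwise $|\bar v|\ge1/(n_0\Omega)$. Let

$$\varepsilon=\frac{\beta}{20n_0\Omega},\qquad\zeta=\frac{(1-\beta)\varepsilon}6,\qquad U=\{*\}\cup\mathcal N .$$

The nominal gain of $*$ is $(-\beta,-\beta)$ in both states. That of $\nu\in\mathcal N$ is $(1+v(\nu),1-v(\nu))$ in state 1 and $(-3,-3)$ in state 2.

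In a model with positive probabilities, let $\theta(x)$ be the log-odds $\log(y_2/y_1)$ of $y=T(x|0,*)$. By (2.1) the log-odds of $T(x|s,*)$ are

$$\theta(x)+\gamma_s,\qquad\gamma_s=\log\frac{r^*_{2s}\,r^*_{10}}{r^*_{1s}\,r^*_{20}} . \tag{2.11}$$

The shifts $\gamma_s$ do not depend on $x$, whatever the parameters are. Put $\gamma=\gamma_{d+1}$, $\alpha_s=\gamma_s/\gamma$ for $1\le s\le d$, and $J=\{x\in X:x_2\ge1/2\}$. Let $\mathcal O$ be the set of models with positive probabilities which satisfy the following conditions.

(O1) Every entry of every $W^u$ differs from its nominal value by less than $\zeta$.

(O2) For all $x,s,\nu$ we have $T(x|s,*)_2<\zeta$, $T(x|s,\nu)_1<\zeta$ and $\sum_s|\{s|x,*\}-\pi_s|<\zeta$.

(O3) $0<\gamma_s<\gamma<|\theta(J)|$ for $1\le s\le d$, and $\gamma_{d+2}>|\theta(X)|+\gamma$. Here $|\cdot|$ is the length of an interval.

This set is open. To find a rational member, let $\mu_0=1$, let $\mu_1,\dots,\mu_{d+1}$ be the first $d+1$ primes, and put $\mu=\mu_{d+1}$ and $\mu_{d+2}=8\mu^2$. Use the nominal gains. Take $r^*_{1s}=\pi_s$, and take $r^*_{2s}$ proportional to $\pi_s\mu_s$. Give each $\nu$ uniformly distributed signals, and let

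$$P^*=\begin{pmatrix}1-4\mu t&4\mu t\\1-t&t\end{pmatrix},\qquad P^\nu=\begin{pmatrix}t&1-t\\t&1-t\end{pmatrix}.$$

For $0<t<1/(8\mu)$ we have $\gamma_s=\log\mu_s$, $|\theta(J)|>\log2\mu$ and $|\theta(X)|<\log8\mu$. So (O3) holds. Condition (O2) holds for small $t$. It need only be checked at $e_1$ and $e_2$, so a suitable rational $t$ can be found by trial.

(a) At this model $\gamma_1,\dots,\gamma_{d+1}$ are logarithms of distinct primes. Each nontrivial integer combination of them is therefore a nonzero analytic function on the connected set of positive models. Its zero set has measure zero, and there are countably many combinations.

(b) Let $G\ge-2\varepsilon$ and put $\bar G=(G^1+G^2)/2$. By (O1) and (O2), inserting the bound $\bar G(y)\le y_1+\varepsilon$ in $G=L'_\delta G$ yields

$$\bar G(x)\le\varepsilon\quad\text{if }\delta(x)=*,\qquad\bar G(x)\le x_1-3x_2+\varepsilon\quad\text{otherwise}. \tag{2.12}$$

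The bound is thus preserved by $L'_\delta$. Iteration from zero proves it, and with it (2.12).

On $J$ we have $x_1-3x_2\le-1$. Hence $\delta=*$ and $-2\varepsilon\le G\le4\varepsilon$ on $J$. All beliefs which follow a control $\nu$ lie in $J$. So if $y_2<\zeta$ and $\delta(y)=\nu$, then $G(y)$ is within $6\zeta+4\varepsilon\le5\varepsilon$ of $(1+v(\nu),1-v(\nu))$ in each component.

Let $x\in J$ and $y^s=T(x|s,*)$. Every signal has probability at least $1/\Omega-\zeta\ge1/(2\Omega)$. If $\delta(y^s)=*$ for some $s$, then (2.12) gives

$$\bar G(x)\le-\beta+\zeta+\beta\Big(1+\varepsilon-\frac1{2\Omega}\Big)\le\varepsilon-\frac\beta{2\Omega}<-2\varepsilon ,$$

which is impossible. So all $\nu_s=\delta(y^s)$ belong to $\mathcal N$, and $G(x)$ is within $3\zeta+5\varepsilon\le6\varepsilon$ of $\beta(\bar v,-\bar v)$. It follows that $\beta|\bar v|\le8\varepsilon<\beta/(n_0\Omega)$. Thus $\bar v=0$, and both sides of (2.10) hold.

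Regard $\delta$ as a function of the log-odds. We have shown that

$$(\delta(\theta+\gamma_0),\dots,\delta(\theta+\gamma_d))\in\Gamma,\qquad\delta(\theta+\gamma)=\delta(\theta)\qquad\text{for all }\theta\in\theta(J).$$

Let $\theta_0=\min\theta(J)$, and define $\chi(\theta/\gamma)=\delta(\theta)$ for $\theta_0\le\theta<\theta_0+\gamma$. By (O3) and the second relation, the same formula holds for $\theta_0\le\theta<\theta_0+2\gamma$. The first relation now shows that $\chi$ is a colouring. It is measurable if $\delta$ is.

(c) Given $\chi$, define $\delta$ in terms of log-odds by

$$\begin{aligned}
\delta(\theta)&=\chi(\theta/\gamma), &&\theta\in\theta(X)+[0,\gamma],\\
\delta(\theta+\gamma_{d+2})&=n\big(\chi((\theta+\gamma_0)/\gamma),\dots,\chi((\theta+\gamma_d)/\gamma)\big), &&\theta\in\theta(X),
\end{aligned}$$

and let $\delta=*$ elsewhere. The two intervals are disjoint by (O3). By (O2), their beliefs have $y_2<\zeta$, and every belief which follows a control $\nu$ is assigned $*$.

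Let $f=(1+v(\nu),1-v(\nu))$ where $\delta=\nu$, and $f=0$ where $\delta=*$. By (2.10) and (2.11), the controls which follow any use of $*$ have $\bar v=0$. So (O1) and (O2) give $\|L'_\delta f-f\|\le6\zeta$ in the supremum norm. Hence $\|G-f\|\le6\zeta/(1-\beta)=\varepsilon$. Since $f\ge0$, we have $C_\delta\le\varepsilon$. If $\chi$ is a step function, $\delta$ is simple. ∎

To obtain step colourings we use the standard greedy construction of markers. Gao, Jackson, Krohne and Seward [5] describe such markers, and prove related undecidability results for continuous colourings of shift spaces.

**Theorem 2.2.** From $\tau$ one can compute a rational $\varepsilon>0$ and a rational model with $N=p=2$, seven signals and positive probabilities, which has an open neighbourhood $\mathcal O$ with the following properties.

(a) If $\tau$ does not tile, no model in $\mathcal O$ has a policy $\delta\in\Delta$ with $C_\delta\le2\varepsilon$ on $X$.

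(b) If $\tau$ is periodic, the computed model and almost every model in $\mathcal O$ have a simple policy with $C_\delta\le\varepsilon$ on $X$.

Consequently no algorithm approximates $\inf_\delta\sup_x\max_kC^k_\delta(x)$ to a prescribed accuracy for such models. Here $\delta$ may range over any class between the simple policies and $\Delta$.

Proof. Let $\Sigma=(\Sigma_4\cup\{\text{blank}\})^{16}$. Call a mapping $Z^4\to\Sigma$ a *cover* if each of its 16 coordinates, with blanks omitted, is a sheet, and no point is blank in all coordinates. The condition at a point $z$ involves only the values on $z+D_4$.

Let $A$ be the set of mappings $D_4\to\Sigma$, numbered in any way, and let $w_1,\dots,w_4$ be the unit vectors of $Z^4$. Let $\Gamma$ consist of those $(a_0,\dots,a_4)$ for which $a_0$ satisfies the cover condition at $0$, and $a_i(y)=a_0(y+w_i)$ whenever $y,y+w_i\in D_4$. Apply Lemma 2.3 with $d=4$.

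(a) If $\chi$ is a colouring, then moving by unit steps inside $D_4$ gives $\chi(\theta)(y)=\chi(\theta+\alpha\cdot y)(0)$ for all $y\in D_4$. Hence $z\mapsto\chi(\alpha\cdot z)(0)$ is a cover. One of its sheets is nonempty, so $\tau$ tiles. Now use Lemma 2.3(b).

(b) Let $\alpha$ be free, and let $\sigma$ be a sheet on a finite box $K\subset Z^4$, as in Lemma 2.1(b). Partition $R/Z$ into arcs $I_1,\dots,I_r$, each shorter than the distance from $0$ to $\alpha\cdot z$ for every nonzero $z\in K-K$. Put

$$E_0=\emptyset,\qquad E_j=E_{j-1}\cup\big(I_j\setminus(E_{j-1}+\alpha\cdot(K-K))\big),\qquad E=E_r .$$

Then $E$ is a finite union of arcs. The sets $E+\alpha\cdot z$, $z\in K$, are disjoint, and $E+\alpha\cdot(K-K)$ is the whole circle.

The box $K-K$ is the union of the boxes $K-q_1,\dots,K-q_{16}$, where the $q_i$ are the corners of $K$, repeated if necessary. Define a step function $\Xi:R/Z\to\Sigma$ whose $i$-th coordinate is $\sigma(z)$ on $E+\alpha\cdot(z-q_i)$, for $z\in K$, and blank elsewhere. For every $\theta$, each coordinate of $z\mapsto\Xi(\theta+\alpha\cdot z)$ is a disjoint union of translates of $\sigma$, and no point is blank in all coordinates. So this mapping is a cover, and $\chi(\theta)(y)=\Xi(\theta+\alpha\cdot y)$ defines a step colouring. Now use Lemma 2.3(a) and (c).

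Finally, an approximation within $\varepsilon/3$ would separate (a) from (b), contrary to [7]. ∎

**Measurable policies.** In [9] all mappings $X\to U$ are admitted as policies. With one criterion this makes no difference, since a Borel policy attains the minimal cost at every belief. With two criteria it changes the costs that can be guaranteed. Ergodic obstructions to measurability are known for equilibria of games with uncountably many states [15], [10]. Here one occurs for a single controller and a finite model.

**Theorem 2.3.** There are $\varepsilon>0$ and a nonempty open set of models with two states, two criteria, four signals and five controls, in almost all of which some $\delta\in\Delta$ has $C_\delta\le\varepsilon$ on $X$, but no Lebesgue measurable $\delta\in\Delta$ has $C_\delta\le2\varepsilon$ on $X$.

Proof. Apply Lemma 2.3 with $d=1$, $A=\{0,1\}$ and $\Gamma=\{(0,1),(1,0)\}$. In almost every model $\alpha$ is irrational. By the axiom of choice, select a point in each orbit of the rotation by $\alpha$, and colour the orbit alternately. This gives a colouring.

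A measurable colouring would be invariant under the ergodic rotation by $2\alpha$, and hence constant almost everywhere. This contradicts $\chi(\theta+\alpha)\ne\chi(\theta)$. Lemma 2.3(b) and (c) complete the proof. ∎

**Final remarks.** The numbers of states and criteria in Corollary 2.1(ii) are the least possible. If $N=1$ there is only one belief, and if $p=1$ successive approximation performs the task. Optimal policies always exist, since a policy which minimizes the sum of the criteria at every belief is optimal, and that minimal sum can be approximated as in [14]. The obstruction appears when a policy must also be no worse than a given one, which is the requirement of policy improvement.

Our results concern stationary policies on beliefs, and we make no claim about policies with additional memory. Theorems 2.2 and 2.3 are proved only for nonrandomized policies. The number of controls and the ratio of the largest cost entry to the gap both grow with $\tau$. We do not know whether undecidability persists when both are bounded.

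**References**

[1] R. Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc., 66, 1966.

[2] K. Chatterjee, R. Majumdar and T. A. Henzinger, Markov decision processes with multiple objectives, STACS 2006, Lecture Notes in Comput. Sci., 3884, pp.325-336.

[3] Z. Feinstein, G. Kováčová, A. Neufeld and B. Rudloff, Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective, arXiv:2611.12663, 2026.

[4] N. Furukawa, Vector-valued Markovian decision processes with countable state space, in Recent Developments in Markov Decision Processes, Academic Press, 1980.

[5] S. Gao, S. Jackson, E. Krohne and B. Seward, Continuous combinatorics of abelian group actions, arXiv:1803.03872, 2018.

[6] R. Greenfeld and T. Tao, Undecidable translational tilings with only two tiles, or one nonabelian tile, Discrete Comput. Geom., 70, 2023, pp.1652-1706.

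[7] Yu. Sh. Gurevich and I. O. Koryakov, Remarks on Berger's paper on the domino problem, Siberian Math. J., 13, 1972, pp.319-321.

[8] Q. H. Ho, T. Becker, B. Kraske, Z. Laouar, M. S. Feather, F. Rossi, M. Lahijanian and Z. Sunberg, Recursively-constrained partially observable Markov decision processes, arXiv:2310.09688, 2023.

[9] A. Ichikawa, Partially observable Markov decision problems with vector-valued criteria, RIMS Kôkyûroku, 358, 1979, pp.125-133.

[10] Y. Levy, Discounted stochastic games with no stationary Nash equilibrium: Two examples, Econometrica, 81, 2013, pp.1973-2007.

[11] O. Madani, S. Hanks and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence, 147, 2003, pp.5-34.

[12] J. Renault and B. Ziliotto, Hidden stochastic games and limit equilibrium payoffs, arXiv:1407.3028, 2014.

[13] D. M. Roijers, S. Whiteson and F. A. Oliehoek, Point-based planning for multi-objective POMDPs, Proc. IJCAI, 2015, pp.1666-1672.

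[14] K. Sawaki and A. Ichikawa, Optimal control for partially observable Markov decision processes over an infinite horizon, J. Opns. Res. Soc. Japan, 21, 1978, pp.1-16.

[15] R. S. Simon, Games of incomplete information, ergodic theory, and the measurability of equilibria, Israel J. Math., 138, 2003, pp.73-92.

[16] R. D. Smallwood and E. J. Sondik, The optimal control of partially observable Markov processes over a finite horizon, Opns. Res., 21, 1973, pp.1071-1088.

[17] E. J. Sondik, The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs, Opns. Res., 26, 1978, pp.282-304.

[18] H. Zhang, Y. Cheng and V. Conitzer, Efficient algorithms for planning with participation constraints, arXiv:2205.07767, 2022.
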